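# Convergence of Subsampled Matrix Factorization without Time-Scale Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampled online matrix factorization (SOMF) learns a dictionary by working, at each iteration, on a random subset of the rows of one column. It maintains two running averages, whose weights decay with exponents $u$ and $v$. Mensch, Mairal, Thirion and Varoquaux proved that its limit points are stationary when $11/12<u<1$ and $3/4<v<3u-2$. Under a weaker form of their non-degeneracy condition, we prove that SOMF with averaged Gram matrices has this property on the whole square $0<u,v\le1$, and that the square cannot be enlarged. With exact Gram matrices, the guarantee holds for $v<u$ and fails on the rest of the square, except possibly at $u=v=1$. When $2\max(u,v)+\min(u,v)>2$, which includes the previously known range, the dictionaries converge to a single point. We also give rates, including a finite-time bound in the number of epochs whose constant depends on neither dimension of the matrix.

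## I. Introduction

Dictionary learning, sparse component analysis and non-negative matrix factorization all approximate a matrix $X\in\mathbb R^{p\times n}$ by a product $DA$ of structured factors. When $n$ is large, a standard method streams the columns and minimizes a running average of surrogate losses [2], [3]. When $p$ is also large, even one column is expensive to process. The SOMF algorithm of Mensch et al. [1] therefore computes codes and dictionary updates from a random fraction $1/r$ of the rows. To remove the resulting noise, it keeps a second running average for each column.

The analysis of [1] treats this second average as a perturbation that must follow the dictionary closely. This confines the two exponents to a triangle of area $1/96$ in the unit square, and gives no rate.

We treat the two averages symmetrically. The dictionary responds to an average of past codes, the codes respond to an average of past dictionaries, and both decrease the same loss. In game theory this is *fictitious play* with identical interests [7]. The loss evaluated on the two averages is then a potential, whichever average moves faster.

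*Contribution.* We strengthen Proposition 1 of [1] without changing the algorithm. We find the admissible exponents for both of its estimators, up to one pair for the second, and give counterexamples for the others. We prove convergence of the whole sequence of dictionaries, and asymptotic and finite-time rates. Along the way, we show that a subsampled dictionary update achieves a fraction of order $r^{-2}$ of the possible decrease, where the argument of [1] gives $r^{-p}$.

*Notations.* The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, except for code matrices $A=[\alpha^{(1)},\dots,\alpha^{(n)}]$, where $\|A\|^2=\frac1n\sum_i\|\alpha^{(i)}\|^2$. We write $\delta_y$ for a Dirac mass. When an argument of a function is a probability measure, the function is integrated against it. The constant $K$ may change from line to line.

## II. Prior art: matrix factorization with stochastic subsampling

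### A. Problem statement

Let $x^{(1)},\dots,x^{(n)}$ be the columns of $X$, with norms at most $x_{\max}$. Fix $\mu,\nu\in[0,1]$ and $\lambda,\kappa\ge0$. Set $\psi(s)=(1-\mu)|s|+\frac\mu2s^2$ and

$$
\Omega(\alpha)=(1-\nu)\|\alpha\|_1+\tfrac\nu2\|\alpha\|^2,\qquad
\mathcal C=\Big\{D\in\mathbb R^{p\times k}:\sum_l\psi(D[l,j])\le1\ \text{for all }j\Big\}.
$$

Every $D\in\mathcal C$ satisfies $\|D\|\le\sqrt{2k}$. We minimize over $\mathcal C$ the function $\bar f(D)=\min_AF(D,A)$, where

$$
F(D,A)=\frac1n\sum_{i=1}^n\Big(\tfrac12\|x^{(i)}-D\alpha^{(i)}\|^2+\lambda\Omega(\alpha^{(i)})\Big)+\frac\kappa2\|D\|^2. \tag{1}
$$

Either factor may also be constrained to be non-negative. The problem of [1] is $\kappa=0$; a small ridge term is suggested there as a safeguard.

Where $D^\top D+\lambda\nu I\succ0$, the optimal code matrix $A^\star(D)$ is unique. By Danskin's theorem, $\bar f$ is $C^1$ there, with gradient $\nabla_DF(D,A^\star(D))$. With $\Pi$ the projection onto $\mathcal C$, we measure stationarity by

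$$
\mathcal R(D)=\|D-\Pi(D-\nabla\bar f(D))\|.
$$

It vanishes exactly when $\langle\nabla\bar f(D),D'-D\rangle\ge0$ for all $D'\in\mathcal C$.

### B. Subsampled online matrix factorization

Fix $r\ge1$, $w_t=t^{-u}$ and $\gamma_j=j^{-v}$. SOMF starts from $D_0\in\mathcal C$ with all statistics equal to zero. Iteration $t$ has four steps.

1. Draw a uniform index $i=i_t$ and a diagonal mask $M_t$ whose diagonal entries equal $r$ with probability $1/r$ and $0$ otherwise. All draws are independent. Let $c_t^{(i)}$ count the draws of $i$ so far, and put $\gamma=\gamma_{c_t^{(i)}}$.
2. Update the statistics of column $i$:
$$
\beta^{(i)}\leftarrow(1-\gamma)\beta^{(i)}+\gamma D_{t-1}^\top M_tx^{(i)},\qquad
G^{(i)}\leftarrow(1-\gamma)G^{(i)}+\gamma D_{t-1}^\top M_tD_{t-1}.
$$
Set $\beta_t=\beta^{(i)}$. With the labels of [1], estimator **(b)** uses $G_t=G^{(i)}$, and estimator **(c)** uses $G_t=D_{t-1}^\top D_{t-1}$.
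3. Compute $\alpha_t\in\arg\min_\alpha\frac12\alpha^\top G_t\alpha-\alpha^\top\beta_t+\lambda\Omega(\alpha)$, and set
$$
\bar C_t=(1-w_t)\bar C_{t-1}+w_t\alpha_t\alpha_t^\top,\qquad
\bar B_t=(1-w_t)\bar B_{t-1}+w_tx^{(i)}\alpha_t^\top.
$$
4. Let $\bar g_t(D)=\frac12\operatorname{Tr}(D^\top D(\bar C_t+\kappa I))-\operatorname{Tr}(D^\top\bar B_t)$. Visit the columns (atoms) of $D_{t-1}$ once, in any order. For each, minimize $\bar g_t$ within $\mathcal C$ over the rows selected by $M_t$. The result is $D_t$.

If step 3 has no solution we take $\alpha_t=0$. An atom with $\bar C_t[j,j]+\kappa=0$ is left unchanged. We write $\mathcal F_t$ for the history up to the end of iteration $t$.

### C. Known guarantees

Proposition 1 of [1] assumes $\bar C_t,G_t\succ\rho I$ for all $t$, and

$$
\tfrac{11}{12}<u<1,\qquad \tfrac34<v<3u-2. \tag{2}
$$

It concludes that, almost surely, $\bar f(D_t)$ converges and all limit points are stationary. A preliminary note [4] announced convergence of (b) for $3/4<u<1$ and $v=5/2-2u$, with a sketch of proof.

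Lyu [5] later obtained rates for a broad class of surrogate methods, including a row-subsampled factorization. Up to logarithms, they are $T^{-1/4}$ for the expected loss, and $T^{-1/2}$ under an interiority condition. They concern a different first-order gap from ours, on the scale where stochastic gradient has rate $T^{-1/2}$. The accuracy of the surrogates is a hypothesis of that theory. Incremental methods [6] have faster worst-case rates, but use exact surrogates built from full columns. We know of no proof for the estimators (b) and (c) outside (2).

## III. Subsampling as fictitious play

### A. Two averages that respond to each other

Let $(\tilde\beta_t^{(i)},\tilde G_t^{(i)},\tilde\alpha_t^{(i)})$ be the values that $(\beta_t,G_t,\alpha_t)$ would take if $i_t$ were equal to $i$, with the same mask $M_t$. Collect these *candidate codes* in a matrix $A_t$. It is used only in the analysis.

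Column $i$ is drawn about $N_t=\lceil t/n\rceil$ times before time $t$, so its statistics have the effective weight $\eta_t=N_t^{-v}/n$ per iteration. Define

$$
\pi_t^D=(1-\eta_t)\pi_{t-1}^D+\eta_t\delta_{D_{t-1}},\qquad
\pi_t^A=(1-w_t)\pi_{t-1}^A+w_t\delta_{A_t}, \tag{3}
$$

with $\pi_0^D=\delta_{D_0}$ and $\pi_0^A=\delta_0$. Up to vanishing errors, $D_t$ minimizes $F(\cdot,\pi_t^A)$ and, for estimator (b), $A_t$ minimizes $F(\pi_t^D,\cdot)$. Neither statement requires $\pi_t^D$ to be close to the current dictionary.

Estimator (c) combines a current Gram matrix with an averaged linear term. This adds an error proportional to $\int\|D-D_{t-1}\|^2d\pi_t^D$.

### B. Approximate fictitious play

More generally, let $F$ be a function on $\mathcal Y\times\mathcal Z$. Two players alternately choose $y_1,z_1,y_2,z_2,\dots$. From arbitrary initial measures and with weights $a_t,b_t\in(0,1]$, they form

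$$
\pi_t=(1-a_t)\pi_{t-1}+a_t\delta_{y_t},\qquad
\sigma_t=(1-b_t)\sigma_{t-1}+b_t\delta_{z_t}.
$$

The $y$-player will have the slower average. We measure the accuracy of a response as follows.

*Definition 1.* A point $y^\circ$ is a *$(c,\epsilon)$-minimizer* of $g$ if $g(y)\ge g(y^\circ)+c\|y-y^\circ\|^2-\epsilon$ for every feasible $y$.

## IV. Convergence analysis

We begin with the results on SOMF, then give the general result from which they follow. The proofs are in Appendices A and B.

### A. Convergence of SOMF

We need non-degeneracy only eventually, and only along the trajectory considered.

**(A)** The smallest eigenvalues of $\bar C_t+\kappa I$ and of $G_t+\lambda\nu I$ have positive lower limits.

This event is implied by the assumption of [1]. It always holds when $\kappa>0$ and $\lambda\nu>0$.

**(B)** Either estimator (b) is used and $0<u,v\le1$, or estimator (c) is used and $0<v<u\le1$.

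**Proposition 1 (SOMF convergence).** *Assume (B), let $r\ge1$ and put $\tau=\max(u,v)$. Almost surely on the event (A), $\mathcal R(D_t)$ is defined for large $t$, and the following hold.*

1. *$\bar f(D_t)$ converges, $\mathcal R(D_t)\to0$, and every limit point of $(D_t)$ is stationary.*
2. *For every $\omega<\min(u,v)$,*
$$
\min_{T\le t\le2T}\mathcal R(D_t)^2=O\big(T^{-2(1-\tau)}+T^{-\omega}\big).
$$
3. *If $2\max(u,v)+\min(u,v)>2$, then $D_t$ converges.*

The condition in part 3 holds throughout (2). For $u=v=2/3$, part 2 gives $O(T^{-2/3+\epsilon})$ for every $\epsilon>0$, whereas within (2) its exponent is below $1/6$. The constant in part 2 depends on the problem and on the trajectory. The next bound is uniform.

**Proposition 2 (Finite-time bound).** *Suppose that $\rho=\min(\kappa,\lambda\nu)>0$, and use estimator (b) with $u=v=1/2$. For every $T\ge n$,*

$$
\frac1T\sum_{t=T}^{2T-1}\mathbb E\,\mathcal R(D_t)^2\le K\sqrt{\frac nT},
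$$

*where $K$ is bounded by a fixed polynomial in $r,k,x_{\max},\lambda,\kappa,1/\rho$. It does not otherwise depend on $n$ or $p$.*

### B. Convergence of approximate fictitious play

**(C)** $\mathcal Y$ and $\mathcal Z$ are compact, convex, semi-algebraic subsets of Euclidean spaces. Moreover $F(y,z)=H(y,z)+\varphi_1(y)+\varphi_2(z)$, where $H$ is a polynomial and $\varphi_1,\varphi_2$ are finite, convex and semi-algebraic.

On $\mathcal Y\times\mathcal Z$, let $F_{\max}$ bound $|F|$ and let $L$ bound the operator norm of $\nabla^2_{yz}H$. Then

$$
|F(y,z)-F(y',z)-F(y,z')+F(y',z')|\le L\|y-y'\|\,\|z-z'\|. \tag{4}
$$

**(D)** There are $c>0$, $\Lambda\ge0$ and $\epsilon_t\ge0$ such that, for all $t\ge1$, $z_t$ is a $(c,\epsilon_t)$-minimizer of $F(\pi_t,\cdot)$, and $y_{t+1}$ is a $\big(c,\ \epsilon_t+\Lambda\int\|z-z_t\|^2d\sigma_t\big)$-minimizer of $F(\cdot,\sigma_t)$.

Put $\bar\epsilon_0=0$, $\bar\epsilon_t=(1-b_t)\bar\epsilon_{t-1}+b_t\epsilon_t$ and $e_t=\epsilon_t+\bar\epsilon_t$.

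**(E)** For some $\tau\in(0,1]$ and $\omega>0$, $a_t\asymp t^{-\tau}$ and $e_t=O(t^{-\omega})$. For large $t$, $b_t\ge(1+2\Lambda/c)a_{t+1}$.

**Proposition 3.** *Under (C) and (D), there are numbers $|W_t|\le3F_{\max}$ and $\Gamma_t\ge e_t$, and a constant $K$ polynomial in $L,\Lambda,1/c$, such that*

$$
\int\|y-y_{t+1}\|^2d\pi_t+\int\|z-z_t\|^2d\sigma_t+|F(y_{t+1},z_t)-W_t|\le K\Gamma_t, \tag{5}
$$

$$
y_{t+1}\text{ and }z_t\text{ are }(c/4,K\Gamma_t)\text{-minimizers of }F(\cdot,z_t)\text{ and }F(y_{t+1},\cdot), \tag{6}
$$

*and, whenever $b_t\ge(1+2\Lambda/c)a_{t+1}$,*

$$
W_{t+1}\le W_t-a_{t+1}\Gamma_t+Ka_{t+1}e_t. \tag{7}
$$

*If (E) also holds, then $W_t$ converges, $\Gamma_t\to0$, and $\min_{T\le t\le2T}\Gamma_t=O(T^{-2(1-\tau)}+T^{-\omega})$. If moreover $2\tau+\omega>2$, then $y_t$ and $z_t$ converge.*

Using the common loss as a potential is due to Monderer and Shapley [7]. Leslie and Collins studied unequal learning rates [8] and inexact responses [9] in finite games. Excluding oscillations through the set of critical values is classical [10]. Łojasiewicz arguments with noise appear in [11]–[13]; on the diagonal $u=v$, our threshold $2/3$ is the one found in [12] for stochastic gradient.

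The additional idea here is to evaluate the potential on *exact* responses of the faster player. All errors are then charged at the slower weight $a_{t+1}$, so that (7) is useful however far apart the weights are.

### C. Proving SOMF convergence

It remains to verify (D) and (E) for the averages (3). The sampling errors are weighted martingales. The dictionary update needs more care, because the constraint couples the rows and because the same mask enters the code and the update. We compare the update with one performed on $\bar g_{t-1}$, which is independent of $M_t$.

## V. Counterexamples outside the admissible range

**Proposition 4.** *Fix $r>1$ and $u,v\ge0$ with $(u,v)\ne(0,0)$. Suppose that either*

- *$(u,v)\notin(0,1]^2$, with estimator (b) or (c); or*
- *$0<u\le v\le1$ and $u<1$, with estimator (c).*

*Then there is an instance with $k=1$, $p\le4$ and $\kappa=0$ for which, with positive probability, (A) holds and $(D_t)$ has a non-stationary limit point.*

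The pair $(0,0)$ is excluded because empty masks then make (A) fail almost surely when $\kappa=0$. In the second case, the mismatch between a current Gram matrix and an averaged linear term makes the global minimizer repelling. The proof is in Appendix C.

## VI. Conclusion

SOMF with averaged Gram matrices needs no relation between its two exponents. The memory-saving estimator (c) does need one: its column statistics must forget faster than its surrogate, except possibly at $u=v=1$, which we leave open. We have kept a non-degeneracy condition, and we do not claim that the rates or the threshold for convergence to a single point are optimal.

## Appendix A. Proofs of convergence

### A. Basic properties of approximate minimizers

For a point $y^\circ$ of a compact convex set $\mathcal S$, write $\operatorname{gap}(g,\mathcal S)=g(y^\circ)-\min_{\mathcal S}g$.

**Lemma 1.** *Let $g'-g$ be $\delta$-Lipschitz on $\mathcal S$.*

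1. *A $(c,\epsilon)$-minimizer of $g$ is a $(c/2,\epsilon+\delta^2/(2c))$-minimizer of $g'$.*
2. *If $g$ is $\rho$-strongly convex, $y^\circ$ is a $(\rho/4,2\operatorname{gap}(g,\mathcal S))$-minimizer of $g$.*
3. *If $g$ and $g'$ are $\rho$-strongly convex, then $|\operatorname{gap}(g',\mathcal S)^{1/2}-\operatorname{gap}(g,\mathcal S)^{1/2}|\le\delta\sqrt{2/\rho}$.*

*Proof.* Part 1 follows from $\delta s\le cs^2/2+\delta^2/(2c)$. For part 2, let $y^\star$ minimize $g$. Use $g(y)-g(y^\star)\ge\frac\rho2\|y-y^\star\|^2$ at $y$ and at $y^\circ$, together with $\|y-y^\star\|^2\ge\frac12\|y-y^\circ\|^2-\|y^\circ-y^\star\|^2$.

For part 3, call the two gaps $J$ and $J'$. The minimizer of $g'$ lies within $\sqrt{2J'/\rho}$ of $y^\circ$, so $J'\le J+\delta\sqrt{2J'/\rho}$. Hence $\sqrt{J'}\le\sqrt J+\delta\sqrt{2/\rho}$, and we conclude by symmetry. ∎

Define $\mathcal N(y,z)=2F(y,z)-\min F(\cdot,z)-\min F(y,\cdot)$. This function is continuous and non-negative. We call its zeros *equilibria*.

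**Lemma 2.** *Under (C), for every $\ell\in\mathbb R$ there are $\vartheta\in(1/2,1)$ and $K$ such that $|F-\ell|\le K\mathcal N^\vartheta$ wherever $|F-\ell|$ and $\mathcal N$ are small enough. In particular, $F$ takes finitely many values on equilibria.*

*Proof.* Let $\Phi$ equal $F$ on $\mathcal Y\times\mathcal Z$ and $+\infty$ elsewhere. We use [17, Thm. 3.1]: if a subanalytic function $\Phi$ has closed domain and is continuous on it, then near each critical point $x_0$,

$$
|\Phi-\Phi(x_0)|^\theta\le K\operatorname{dist}(0,\partial\Phi)\quad\text{for some }\theta<1.
$$

We may take $\theta>1/2$. Near a non-critical point the right side is bounded below, so the inequality holds there too. Covering the compact set $\{F=\ell\}$, we obtain it with a single pair $(\theta,K)$ wherever $|F-\ell|$ is small.

Given $(y,z)$, let $y'$ minimize $F(\cdot,z)+\frac12\|\cdot-y\|^2$ and let $z'$ minimize $F(y,\cdot)+\frac12\|\cdot-z\|^2$. With $\mathcal N=\mathcal N(y,z)$, we have $\|y'-y\|^2+\|z'-z\|^2\le2\mathcal N$. Inequality (4) and the two optimality conditions give

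$$
|F(y',z')-F(y,z)|\le(1+L)\mathcal N,\qquad
\operatorname{dist}(0,\partial\Phi(y',z'))\le(1+L)\sqrt{2\mathcal N}.
$$

The claim follows with $\vartheta=1/(2\theta)$. It shows that the bounded set of equilibrium values has no accumulation point. ∎

### B. Proof of Proposition 3

*1) The potential.* Let $\hat z_t$ minimize $F(\pi_t,\cdot)$. By (D), $c\|\hat z_t-z_t\|^2\le\epsilon_t$. Define $\hat\sigma_0=\sigma_0$ and $\hat\sigma_t=(1-b_t)\hat\sigma_{t-1}+b_t\delta_{\hat z_t}$. Pairing $z_s$ with $\hat z_s$ couples $\sigma_t$ and $\hat\sigma_t$ with mean squared distance at most $\bar\epsilon_t/c$. Set

$$
V_t=F(\pi_t,\hat\sigma_t),\qquad P_t=V_t-\min F(\cdot,\hat\sigma_t),\qquad Q_t=V_t-\min F(\pi_t,\cdot),
$$

$$
W_t=V_t+b_tQ_t,\qquad \Gamma_t=P_t+Q_t+e_t.
$$

Both $P_t$ and $Q_t$ lie in $[0,2F_{\max}]$. Integrating the defining inequality of $z_t$ against $\hat\sigma_t$, and then using the coupling, gives

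$$
\int\|z-z_t\|^2d\hat\sigma_t\le\frac{Q_t+\epsilon_t}c,\qquad
\int\|z-z_t\|^2d\sigma_t\le\frac{2(Q_t+e_t)}c. \tag{8}
$$

By (4), $F(\cdot,\hat\sigma_t)-F(\cdot,\sigma_t)$ is $L\sqrt{\bar\epsilon_t/c}$-Lipschitz. By Lemma 1 and (8), $y_{t+1}$ is thus a $(c/2,e_t')$-minimizer of $F(\cdot,\hat\sigma_t)$, where $e_t'=2\Lambda Q_t/c+Ke_t$. Integrating against $\pi_t$ gives

$$
\frac c2\int\|y-y_{t+1}\|^2d\pi_t\le P_t+e_t'. \tag{9}
$$

By (4), (8) and (9), the functions $F(\cdot,z_t)-F(\cdot,\hat\sigma_t)$ and $F(y_{t+1},\cdot)-F(\pi_t,\cdot)$ are $K\sqrt{\Gamma_t}$-Lipschitz. Lemma 1 then yields (6). Integrating (4) also gives

$$
|F(y_{t+1},z_t)-F(y_{t+1},\hat\sigma_t)-F(\pi_t,z_t)+V_t|\le K\Gamma_t.
$$

Here $F(y_{t+1},\hat\sigma_t)-V_t\in[-P_t,e_t']$ and $F(\pi_t,z_t)-V_t\in[-Q_t,\epsilon_t]$. This proves (5).

Let $V'=F(\pi_{t+1},\hat\sigma_t)$ and $Q'=V'-\min F(\pi_{t+1},\cdot)$. Linearity in each measure gives

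$$
V'\le V_t-a_{t+1}(P_t-e_t'),\qquad V_{t+1}=V'-b_{t+1}Q',\qquad Q_{t+1}=(1-b_{t+1})Q'.
$$

Therefore $W_{t+1}\le V'\le W_t-b_tQ_t-a_{t+1}(P_t-e_t')$, which implies (7). Since $Q'\le Q_t+2F_{\max}a_{t+1}$, we also have

$$
Q_{t+1}\le Q_t+2F_{\max}a_{t+1}. \tag{10}
$$

From now on we assume (E) and take $t$ large.

*2) Convergence of $W_t$.* Suppose that $\liminf W_t<\limsup W_t$. By Lemma 2, there is an interval $[l,l']$, with $l<l'$, that lies strictly between these limits and contains no equilibrium value. By (5), (6) and compactness, $\Gamma_t$ is bounded away from zero at the large times when $W_t\in[l,l']$. At those times, (7) gives $W_{t+1}\le W_t$. When $W_t<l$, it gives $W_{t+1}\le l'$. Thus $W_t$ eventually stays below $l'$, a contradiction. Denote the limit by $W_\infty$.

*3) Convergence of $\Gamma_t$.* Fix $\delta>0$, and let $s_0$ be the smallest index with $\sum_{j=s_0+1}^ta_j\le\delta$. As $t\to\infty$, we have $s_0\to\infty$, and this sum eventually exceeds $\delta/2$. Summing (7) gives

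$$
\min_{s_0\le s<t}\Gamma_s\le\frac2\delta|W_{s_0}-W_t|+K\sup_{s\ge s_0}e_s\longrightarrow0.
$$

Letting $\delta$ decrease slowly, we find $s=s(t)\le t$ such that $\Gamma_s\to0$ and $\sum_{j=s+1}^ta_j\to0$. Then $Q_t\to0$ by (10), and $F(\pi_t,\cdot)-F(\pi_s,\cdot)\to0$ uniformly. Adding the defining inequalities of $z_s$ and $z_t$ gives, for any $s$ and $t$,

$$
2c\|z_t-z_s\|^2\le2\sup_z|F(\pi_t,z)-F(\pi_s,z)|+\epsilon_s+\epsilon_t. \tag{11}
$$

Hence $z_t-z_s\to0$. By (8) and uniform continuity, $F(\cdot,\hat\sigma_t)-F(\cdot,\hat\sigma_s)\to0$ uniformly. It follows that $P_t-P_s\to0$, and so $\Gamma_t\to0$.

*4) Rate.* Lemma 2 with $\ell=W_\infty$, together with (5) and (6), gives

$$
|W_t-W_\infty|\le K\Gamma_t^\vartheta,\qquad \tfrac12<\vartheta<1. \tag{12}
$$

Let $m(T)=\min_{T\le t\le2T}\Gamma_t$. Sum (7) from a time attaining $m(T/2)$ to a time attaining $m(2T)$. By (12),

$$
m(T)\le KT^{\tau-1}\big(m(T/2)^\vartheta+m(2T)^\vartheta\big)+KT^{-\omega}.
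$$

A bound $m(T)=O(T^{-\zeta})$ therefore improves to the exponent $\min(1-\tau+\vartheta\zeta,\omega)$. Start from $\zeta=0$. Since $1/(1-\vartheta)>2$, finitely many steps reach $\min(2(1-\tau),\omega)$.

*5) Convergence of the plays.* Assume $2\tau+\omega>2$, so that $\tau+\omega>1$. With $K$ as in (7), set

$$
E_t=K\sum_{s\ge t}a_{s+1}e_s=O(t^{1-\tau-\omega}),\qquad U_t=W_t-W_\infty+E_t.
$$

Then $U_t-U_{t+1}\ge a_{t+1}\Gamma_t$, and $U_t$ decreases to zero.

At times when $U_t>2E_t$, (12) gives $U_t^\theta\le K\sqrt{\Gamma_t}$, with $\theta=1/(2\vartheta)<1$. Hence

$$
a_{t+1}\sqrt{\Gamma_t}\le K(U_t-U_{t+1})U_t^{-\theta}\le K\big(U_t^{1-\theta}-U_{t+1}^{1-\theta}\big),
$$

and these terms are summable.

Over the other times in $[T,2T)$, the sum of $a_{t+1}\Gamma_t$ is at most the value of $U$ at the first of them, hence at most $2E_T$. By Cauchy–Schwarz, their contribution to $\sum a_{t+1}\sqrt{\Gamma_t}$ is $O(T^{1-\tau-\omega/2})$. This is summable over dyadic $T$. Thus $\sum_ta_{t+1}\sqrt{\Gamma_t}<\infty$.

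Let $\bar y_t$ be the mean of $\pi_t$. By (5), $\|\bar y_{t+1}-\bar y_t\|=a_{t+1}\|y_{t+1}-\bar y_t\|\le Ka_{t+1}\sqrt{\Gamma_t}$. So $\bar y_t$ has a limit $y_\infty$. By (5) again, $y_t\to y_\infty$ and $F(\pi_t,\cdot)\to F(y_\infty,\cdot)$ uniformly. Finally, (11) shows that $(z_t)$ is Cauchy. ∎

### C. Proofs of Propositions 1 and 2

We use three lemmas, proved in Appendix B. We call a constant *uniform* if it is polynomially bounded in $r,k,x_{\max},\lambda,\kappa,1/\rho$, independently of $n$ and $p$.

**Lemma 3 (Weights).** *Let $0<v\le1$, $N_0=1$ and $\eta_{s,t}=\eta_s\prod_{j=s+1}^t(1-\eta_j)$. For $0\le\omega<1$,*

$$
\prod_{j=s+1}^t(1-\eta_j)\le\frac{2N_s}{N_t},\qquad
\sum_{s=1}^t\eta_{s,t}^2\le2\eta_t,\qquad
\sum_{s=1}^t\eta_{s,t}N_s^{-\omega}\le K_\omega N_t^{-\omega}.
$$

*Taking $n=1$ gives the same bounds for the weights $w_{s,t}$ built from $w_t$, when $0<u\le1$.*

**Lemma 4 (Column statistics).** *Let $0<v\le1$, and let $(D_t)$ be any adapted sequence in $\mathcal C$. Let $\tilde S_t^{(i)}$ be the candidate pair $(\tilde\beta_t^{(i)},\tilde G_t^{(i)})$ of estimator (b), and let $\bar S_t^{(i)}=\int(D^\top x^{(i)},D^\top D)\,d\pi_t^D$. For every $m\ge2$,*

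$$
\|\tilde S_t^{(i)}-\bar S_t^{(i)}\|_{L^m}\le K_mN_t^{-v/2},
$$

*and $K_2$ is uniform.*

**Lemma 5 (Frozen rows).** *Let $g(D)=\frac12\operatorname{Tr}(D^\top DC)-\operatorname{Tr}(D^\top B)$, with $C\succeq\rho I$ and $\|C\|\le L_0$. Measure gaps at a fixed $D\in\mathcal C$. Let $\mathcal C_M$ consist of the elements of $\mathcal C$ that agree with $D$ on the rows not selected by $M$.*

1. *For a random mask, $\mathbb E\operatorname{gap}(g,\mathcal C_M)\ge\dfrac{\rho}{L_0r^2}\operatorname{gap}(g,\mathcal C)$.*
2. *For every mask, one pass over the atoms decreases $g$ by at least $c_0\operatorname{gap}(g,\mathcal C_M)$, where $c_0=\rho^2/(\rho^2+L_0^2)$.*

We also use Burkholder's inequality [18]. Combined with Minkowski's inequality, it states that Hilbert-valued martingale differences satisfy

$$
\Big\|\sum_s\xi_s\Big\|_{L^m}\le(m-1)\Big(\sum_s\|\xi_s\|_{L^m}^2\Big)^{1/2},\qquad m\ge2. \tag{13}
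$$

*1) Localization.* Let $\mathcal E_\rho$ be the event that, for all large $t$ and all $i$,

$$
\bar C_t+\kappa I\succeq\rho I,\qquad \tilde G_t^{(i)}+\lambda\nu I\succeq\rho I. \tag{14}
$$

Up to a null set, (A) is contained in $\bigcup_{j\ge1}\mathcal E_{1/j}$. This is immediate for (c). For (b), every column is drawn infinitely often, so each stored $G^{(i)}$ is eventually a matrix $G_s$ with $s$ large. After the first visit, $\tilde G_t^{(i)}\succeq(1-\gamma_2)G^{(i)}$. It therefore suffices to work on one event $\mathcal E_\rho$.

Redefine $\tilde\alpha_t^{(i)}=0$ whenever the second inequality of (14) fails. On $\mathcal E_\rho$ this affects finitely many times. A $\rho$-strongly convex code problem with linear term $\beta$ has a solution of norm at most $\|\beta\|/\rho$. So all candidate codes now have norm at most $R=2r\sqrt{2k}\,x_{\max}/\rho$.

Let $\mathcal A$ be the set of admissible code matrices whose columns have norm at most $R$. Then (1) satisfies (C) on $\mathcal C\times\mathcal A$, with $L=2\sqrt{2k}R+x_{\max}$ and a uniform $F_{\max}$. Put $L_0=R^2+\kappa\sqrt k+1$. The pathwise statements below hold on $\mathcal E_\rho$ for large $t$. The moment bounds are unconditional.

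*2) The codes are approximate responses.* The matrix $A_t$ minimizes the average of the $n$ candidate objectives, which is $\rho$-strongly convex. Set

$$
(\varepsilon_t^A)^2=\frac1n\sum_i\|\tilde S_t^{(i)}-\bar S_t^{(i)}\|^2.
$$

For (b), this average differs from $F(\pi_t^D,\cdot)$ by an $(R+1)\varepsilon_t^A$-Lipschitz function on $\mathcal A$. For (c), we also use

$$
\Big\|D_{t-1}^\top D_{t-1}-\int D^\top D\,d\pi_t^D\Big\|^2\le8k\int\|D-D_{t-1}\|^2d\pi_t^D.
$$

By Lemma 1,

$$
A_t\text{ is a }\Big(\tfrac\rho8,\ K(\varepsilon_t^A)^2+\Lambda\int\|D-D_{t-1}\|^2d\pi_t^D\Big)\text{-minimizer of }F(\pi_t^D,\cdot), \tag{15}
$$

where $K$ and $\Lambda$ are uniform, and $\Lambda=0$ for (b).

*3) The dictionary is an approximate response.* Let $\Delta_t=\bar g_t(D_t)-\min_{\mathcal C}\bar g_t$. Measuring gaps at $D_{t-1}$, let $J_t=\operatorname{gap}(\bar g_{t-1},\mathcal C_{M_t})\le\Delta_{t-1}$. The function $\bar g_t-\bar g_{t-1}$ is $Kw_t$-Lipschitz. By Lemma 5(2) and Lemma 1(3), with $\delta=Kw_t$,

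$$
\begin{aligned}
\Delta_t&\le\operatorname{gap}(\bar g_t,\mathcal C)-c_0\operatorname{gap}(\bar g_t,\mathcal C_{M_t})\\
&\le(\sqrt{\Delta_{t-1}}+\delta)^2-c_0(J_t-2\delta\sqrt{J_t})\\
&\le\Delta_{t-1}-c_0J_t+3\delta\sqrt{\Delta_{t-1}}+\delta^2.
\end{aligned}
$$

Set $\chi_t=(1-c_0J_t/\Delta_{t-1})^{1/2}$ if $\Delta_{t-1}>0$ and $\bar C_{t-1}+\kappa I$ satisfies the hypotheses of Lemma 5. In that case $\chi_t^2\ge1/2$. Otherwise set $\chi_t=0$. We obtain

$$
\sqrt{\Delta_t}\le\chi_t\sqrt{\Delta_{t-1}}+Kw_t. \tag{16}
$$

Since $M_t$ is independent of $\mathcal F_{t-1}$, Lemma 5(1) gives $\mathbb E[\chi_t^m\mid\mathcal F_{t-1}]\le1-\varsigma$ for $m\ge2$, where $\varsigma=c_0\rho/(L_0r^2)$. Define $Y_1=1$ and $Y_t=\chi_tY_{t-1}+w_t$. Using $w_{t-j}\le(1+j)w_t$,

$$
\|Y_t\|_{L^m}\le\sum_{j=0}^{t-1}(1-\varsigma/m)^jw_{t-j}\le(m/\varsigma)^2w_t. \tag{17}
$$

By (16) and induction, $\sqrt{\Delta_t}=O(Y_t)$ on $\mathcal E_\rho$.

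Next let $\xi_t$ be the value of $(x^{(i)}\tilde\alpha_t^{(i)\top},\tilde\alpha_t^{(i)}\tilde\alpha_t^{(i)\top})$ at $i=i_t$, minus its average over $i$. The index $i_t$ is independent of $(\mathcal F_{t-1},M_t)$, which determines $A_t$. So the $\xi_t$ are bounded martingale differences. By (13) and Lemma 3, $\varepsilon_t^D=\|\sum_sw_{s,t}\xi_s\|$ satisfies

$$
\|\varepsilon_t^D\|_{L^m}\le K_mt^{-u/2}, \tag{18}
$$

with $K_2$ uniform. The function $\bar g_t-F(\cdot,\pi_t^A)$ is Lipschitz on $\mathcal C$ with constant $K\varepsilon_t^D+O(1/t)$. The last term accounts, by Lemma 3, for the finitely many redefined codes. Lemma 1 now shows that

$$
D_t\text{ is a }\big(\tfrac\rho8,\ 2\Delta_t+K(\varepsilon_t^D)^2+O(t^{-2})\big)\text{-minimizer of }F(\cdot,\pi_t^A). \tag{19}
$$

*4) Applying Proposition 3.* Assign the roles as follows.

| Case | $y_t$ | $z_t$ | $\pi_t$ | $\sigma_t$ | $a_t$ | $b_t$ |
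|---|---|---|---|---|---|---|
| $v\ge u$ | $D_{t-1}$ | $A_t$ | $\pi_t^D$ | $\pi_t^A$ | $\eta_t$ | $w_t$ |
| $v<u$ | $A_t$ | $D_t$ | $\pi_t^A$ | $\pi_{t+1}^D$ | $w_t$ | $\eta_{t+1}$ |

In the first case the estimator is (b), so $\Lambda=0$, and $\eta_{t+1}\le n^{v-1}t^{-v}\le w_t$ for all $t$. In the second case $b_t/a_{t+1}\to\infty$. In both, $a_t\asymp t^{-\max(u,v)}$.

By (15) and (19), assumption (D) holds with $c=\rho/8$ and

$$
\epsilon_t=K\big((\varepsilon_t^A)^2+(\varepsilon_{t+1}^A)^2+(\varepsilon_t^D)^2+\Delta_t\big)+O(t^{-2}),
$$

after enlarging finitely many terms. Lemma 4, (17) and (18) hold for every $m$. Markov's inequality and the Borel–Cantelli lemma thus give $\epsilon_t=O(t^{-\omega})$ almost surely on $\mathcal E_\rho$, for every $0<\omega<\min(u,v)$. Lemma 3 gives the same bound for $\bar\epsilon_t$. So (E) holds.

*5) Return to $\bar f$.* For large $t$, $D_t^\top D_t+\lambda\nu I\succeq\frac\rho2I$. For (c) this follows from (14). For (b) it follows from (14) and Lemma 4, because $\int\|D-D_t\|^2d\pi_{t+1}^D\to0$ by (5). Thus $\bar f$ is $C^1$ near $D_t$ and near every limit point, and $A^\star=A^\star(D_t)$ belongs to $\mathcal A$.

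In both rows of the table, the pair $(y_{t+1},z_t)$ consists of $D_t$ and a code matrix $A$. Testing (6) at $A^\star$ gives

$$
0\le F(D_t,A)-\bar f(D_t)\le K\Gamma_t,\qquad \|A-A^\star\|^2\le K\Gamma_t.
$$

By (5), $\bar f(D_t)\to W_\infty$. By (4), (6) and Lemma 1, $D_t$ minimizes $F(\cdot,A^\star)$ up to an error $K\Gamma_t$. This function is $L_0$-smooth, with gradient $\nabla\bar f(D_t)$ at $D_t$. Moving a fraction $1/L_0$ of the way to $\Pi(D_t-\nabla\bar f(D_t))$ decreases it by at least $\mathcal R(D_t)^2/(2L_0)$. Hence

$$
\mathcal R(D_t)^2\le K\Gamma_t. \tag{20}
$$

All three parts of Proposition 1 now follow from Proposition 3. ∎

*6) The finite-time bound.* If $\rho=\min(\kappa,\lambda\nu)>0$, then (14) holds surely for all $t\ge1$. No code is redefined, the $O(t^{-2})$ terms vanish, and $\sqrt{\Delta_t}\le KY_t$ with $K$ uniform. For $u=v=1/2$, inequalities (7) and (20) hold at all times with uniform constants.

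Lemma 4, (17) and (18) with $m=2$ give $\mathbb E\epsilon_t\le K\sqrt{n/t}$. Lemma 3 then gives $\mathbb Ee_t\le K\sqrt{n/t}$. For $n\le T\le t<2T$, we have $(3nT)^{-1/2}\le\eta_{t+1}\le(nT)^{-1/2}$. Summing (7) and using (20),

$$
\sum_{t=T}^{2T-1}\mathbb E\,\mathcal R(D_t)^2\le K\sqrt{nT}+K\sum_{t=T}^{2T-1}\mathbb Ee_t\le K\sqrt{nT}.
$$

This proves Proposition 2. ∎

## Appendix B. Algebraic details

### A. Proof of Lemma 3

Since $\eta_j\ge1/(j+n)$, the product is at most $(s+n)/(t+n)\le2N_s/N_t$. Therefore $\eta_{s,t}\le2N_s^{1-v}/(nN_t)\le2\eta_t$. As $\sum_s\eta_{s,t}\le1$, the second bound follows.

For the third, note that $\sum_{s'\le s}\eta_{s',t}\le\prod_{j=s+1}^t(1-\eta_j)$. So the indices with $2^{-l-1}N_t<N_s\le2^{-l}N_t$ have total weight at most $2^{1-l}$. They contribute at most $2^{1-l}2^{(l+1)\omega}N_t^{-\omega}$, which is summable over $l\ge0$. ∎

### B. Proof of Lemma 4

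Fix $i$ and omit it from the notation. Put $c'=c_{t-1}+1$ and $\varrho_t=(N_t/c')^v$, so that $\gamma_{c'}=n\eta_t\varrho_t$. Since $v\le1$, we have $|\varrho_t-1|\le|N_t-c'|/c'$.

The count $c_{t-1}$ is a sum of independent Bernoulli variables, with mean in $[N_t-1,N_t)$. Bernstein's inequality gives $\|c'-N_t\|_{L^m}\le K_m\sqrt{N_t}$. Chernoff's bound gives $\mathbb P(c'<N_t/2)\le e^{-(N_t-1)/8}$, and on that event $|\varrho_t-1|\le N_t$. Hence

$$
\|\varrho_t-1\|_{L^m}\le K_mN_t^{-1/2},
$$

with $K_m$ depending only on $m$.

Let $S_t$ be the stored pair $(\beta^{(i)},G^{(i)})$ after iteration $t$. Let $\phi_t=(D_{t-1}^\top x,D_{t-1}^\top D_{t-1})$, and let $\tilde\phi_t$ be its masked version. All three are uniformly bounded. The error $Z_t=S_t-\bar S_t$ satisfies

$$
Z_t=(1-\eta_t)Z_{t-1}+\eta_t(\xi_t+\zeta_t),
$$

where

$$
\xi_t=\varrho_t\big[n\mathbf 1_{i_t=i}(\tilde\phi_t-S_{t-1})-(\phi_t-S_{t-1})\big],\qquad
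\zeta_t=(\varrho_t-1)(\phi_t-S_{t-1}).
$$

The $\xi_t$ are martingale differences, bounded in every $L^m$, and $\mathbb E\|\xi_t\|^2\le Kn$ with $K$ uniform. Unrolling the recursion and applying (13) and Lemma 3,

$$
\|Z_t\|_{L^m}\le K_m\big(N_t^{-1}+\sqrt{n\eta_t}+N_t^{-1/2}\big)\le K_mN_t^{-v/2},
$$

with $K_2$ uniform. We conclude with $\|\tilde S_t-S_t\|\le K\varrho_tN_t^{-v}$. ∎

### C. Proof of Lemma 5

*Part 1.* We balance the rows that consume the norm budget against those that release it. This adapts the pairwise decompositions used for linear coupling constraints in [14], [15].

Let $D^\star$ minimize $g$ on $\mathcal C$, and let $m_l\in\{0,1\}$ indicate whether row $l$ is selected. Consider corresponding atoms $d$ and $d^\star$. Set $q_l=\psi(d_l^\star)-\psi(d_l)$ and $s=1-\sum_l\psi(d_l)\ge0$. Let $I_+=\{l:q_l>0\}$, let $I_-$ be its complement, and put $S_\pm=\sum_{I_\pm}|q_l|$. Feasibility of $d^\star$ gives $S_+\le S_-+s$.

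If $I_+$ is empty, put $\theta_l=m_l/r$. Otherwise define

$$
Z_+=\frac{\sum_{I_+}m_lq_l}{S_+},\qquad
Z_-=\frac{\sum_{I_-}m_l|q_l|+s/r}{S_-+s},\qquad
\theta_l=\begin{cases}m_lZ_-,&l\in I_+,\\ m_lZ_+,&l\in I_-.\end{cases}
$$

In both cases $\theta_l\in[0,1]$ and, by independence, $\mathbb E\theta_l=r^{-2}$. Moreover $\sum_l\theta_lq_l\le s$. This is clear in the first case, and in the second,

$$
\sum_l\theta_lq_l=Z_+\Big(Z_-S_+-\sum_{I_-}m_l|q_l|\Big)\le Z_+s/r\le s.
$$

By convexity of $\psi$, the vector with entries $d_l+\theta_l(d_l^\star-d_l)$ is feasible, including under non-negativity constraints.

Doing this for every atom gives a matrix $\Theta$ with $D+\Theta\circ E\in\mathcal C_M$, where $E=D^\star-D$ and $\circ$ is the entrywise product. Then $D'=D+\frac\rho{L_0}\Theta\circ E$ is also in $\mathcal C_M$. Since $\theta_l^2\le\theta_l$,

$$
\mathbb Eg(D')-g(D)\le\frac\rho{L_0r^2}\Big(\langle\nabla g(D),E\rangle+\frac\rho2\|E\|^2\Big)\le\frac\rho{L_0r^2}\big(g(D^\star)-g(D)\big).
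$$

*Part 2.* This is a standard estimate for block descent (compare [16]). Let $D^+$ be the result of the pass. Each block is minimized exactly, so $g(D)-g(D^+)\ge\frac\rho2\|D^+-D\|^2$.

After atom $j$ is updated, its partial gradient changes by at most $\|D^+-D\|\,\|C[\cdot,j]\|$ during the rest of the pass. By the block optimality conditions, the restriction of $g$ to $\mathcal C_M$ has a subgradient at $D^+$ of norm at most $L_0\|D^+-D\|$. Strong convexity gives

$$
g(D^+)-\min_{\mathcal C_M}g\le\frac{L_0^2}{2\rho}\|D^+-D\|^2\le\frac{L_0^2}{\rho^2}\big(g(D)-g(D^+)\big),
$$

which proves the claim. ∎

Part 1 is sharp. On the $\ell_1$ ball of $\mathbb R^2$, take $g(d)=\frac12\|d-(1,2)\|^2$ and $d=(1,0)$. No progress is possible unless both rows are selected, so equality holds with $\rho=L_0=1$.

## Appendix C. Proof of Proposition 4

### A. Common setting

Take $k=1$, $\mu=0$, $\nu=1$, $\kappa=0$ and $\lambda>0$. The entries of $X$ lie in $[x_-,x_+]\subset(0,\infty)$, and the initial atom $d_0$ is non-negative and non-zero. Condition (A) reduces to $\liminf\bar C_t>0$.

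By induction, $d_t\ge0$, $0\le G_t\le r$, and

$$
0\le\alpha_t=\frac{\beta_t}{G_t+\lambda}\le\alpha_+:=\frac{rx_+}\lambda.
$$

An update projects the selected rows of $\bar B_t/\bar C_t$, whose entries are at least $x_-/\alpha_+$. It either keeps these entries or saturates the constraint. Thus $\|d_t\|_1\ge\min(\|d_0\|_1,x_-/\alpha_+)$, and $d_t^\top x^{(i)}\ge c_1$ for some $c_1>0$. Full masks $M_t=rI$ occur infinitely often almost surely, and at those times $d_t=\Pi(\bar B_t/\bar C_t)$.

Except in Case 1 below, all columns equal

$$
x=d^\star+\lambda\mathbf 1,\qquad d^\star=(33,1,1,1)/36.
$$

The only non-zero, non-negative stationary point is then $d^\star$. Indeed, let $d$ be such a point, with optimal code $\alpha>0$. It maximizes $\langle x-\alpha d,\cdot\rangle$ on the $\ell_1$ ball, with value $\lambda\alpha>0$. So $\|d\|_1=1$, and $\alpha d$ satisfies the optimality condition of the strictly convex function $z\mapsto\frac12\|x-z\|^2+\frac\lambda2\|z\|_1^2$. The point $d^\star$ satisfies it too, so $d=d^\star$. It thus suffices to show that, with positive probability, (A) holds and $d_t\not\to d^\star$.

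Write $\bar B_t/\bar C_t=s_tx$, where $s_t=\sum_jw_{j,t}\alpha_j\big/\sum_jw_{j,t}\alpha_j^2$, and let $d(s)=\Pi(sx)$. For $s$ near $1$,

$$
d(s)=d^\star+(s-1)(d^\star-\mathbf 1/4). \tag{21}
$$

The function $x^\top d(s)$ is non-decreasing, by monotonicity of $\Pi$, and strictly increasing near $1$. Hence $d_t\to d^\star$ forces $s_t\to1$ along full masks.

### B. Exponents outside the square

*Case 1: $u=0$ and $0<v\le1$.* Take the columns $(2,1)$ and $(1,2)$, and $\lambda=1$. By Lemma 4, $\liminf\beta_t\ge c_1$, so (A) holds almost surely.

At a non-zero $d\ge0$ with $\|d\|_1<1$, the radial derivative of $\bar f$ is negative. On the edge $d=(\frac12+y,\frac12-y)$, $\bar f$ equals a constant minus $3/(6+8y^2)$. So $(\frac12,\frac12)$ is the only possible stationary limit point. At full masks, however, $d_t=\Pi(x^{(i_t)}/\alpha_t)$, and its two entries differ by at least $\min(1,1/\alpha_+)$.

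*Case 2: $v=0$ and $0<u\le1$.* Take $n=1$. By Lemma 3 and (13), weighted averages of bounded i.i.d. variables converge almost surely to their mean. Since $\alpha_t$ is bounded below at full masks, (A) holds almost surely.

Let $\alpha(M)$ be the code computed from $d^\star$ and a single mask $M$. Almost surely on the event $d_t\to d^\star$, we have $s_t\to\mathbb E\alpha(M)/\mathbb E\alpha(M)^2$. As $\lambda\to\infty$, $\alpha(M)$ tends to $d^{\star\top}M\mathbf 1$, which has mean $1$ and positive variance. For large $\lambda$, the limit of $s_t$ would therefore be below $1$. So this event is null.

*Case 3: $\max(u,v)>1$.* Take $n=1$, and $d_0$ so small that $rx^\top d_0\le\lambda/4$. Consider the event, of positive probability, that $M_1$ is full and $M_2,\dots,M_T$ are empty. On it, $\alpha_1>0$, and $\beta_t\le\lambda/4$ and $\alpha_t\le1/4$ for $t\le T$.

If $v>1$ and $T$ is large, then for all $t$,

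$$
0<\beta_1\prod_{j\ge2}(1-\gamma_j)\le\beta_t\le\frac\lambda4+rx_+\sum_{j>T}\gamma_j\le\frac\lambda2.
$$

If $u>1$, put $\varpi=\prod_{j\ge2}(1-w_j)>0$. Then $\bar C_t\ge\varpi\alpha_1^2$ and, for large $T$,

$$
\sum_jw_{j,t}\alpha_j(1-2\alpha_j)\ge\frac{\varpi\alpha_1}2-2\alpha_+^2\sum_{j>T}w_j\ge0.
$$

In both situations, (A) holds and $s_t\ge2$ for all $t$.

### C. Estimator (c) with $u\le v\le1$ and $0<u<1$

Take $\lambda=5/108$. For small $y$, (21) gives

$$
x^\top d(1+y)=\tfrac89\big(1+\tfrac23y\big),\qquad
\|d(1+y)\|^2+\lambda=\tfrac89\big(1+\tfrac43y+\tfrac23y^2\big). \tag{22}
$$

The definition of $s_t$ gives

$$
s_t-s_{t-1}=\frac{w_t\alpha_t}{\bar C_t}(1-s_{t-1}\alpha_t). \tag{23}
$$

Choose $n=1$ if $v>u$, and $n$ large if $v=u$. Since $\eta_t/w_t\le n^{v-1}t^{u-v}$, we then have $\eta_t\le w_t/(100\alpha_+^2)$ for large $t$.

To a pair $(s,\bar\beta)$ associate the coordinates $y=s-1$, $z=\frac98\bar\beta-1$ and $q=y/3-z$. For a small $\delta>0$, let $\mathcal B=\{|q|<\delta,\ |z|<4\delta\}$. We construct an event on which the state stays outside $\mathcal B$ from some time on.

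*1) Starting outside $\mathcal B$.* Consider the history in which the columns are drawn cyclically and all masks are full. Each finite part of it has positive probability. Along it, $\beta_t\ge c_1$, so $\alpha_t$ and $\bar C_t$ are bounded below. Also $d_t=d(s_t)$, and $\|d_t-d_{t-1}\|=O(w_t)$ by (23). At multiples $T$ of $n$, the stored values $\beta^{(i)}$ therefore differ by $o(1)$. Let $\bar\beta_T$ be the stored value $\beta^{(1)}$.

Suppose that $(s_T,\bar\beta_T)$ were in $\mathcal B$ at all large multiples of $n$. Then $|y_T|<15\delta$, and by (22) the terms averaged in $\beta^{(1)}$ would eventually exceed $\frac89r(1-10\delta)$. This gives $\liminf z_T\ge r(1-10\delta)-1>4\delta$ for small $\delta$, a contradiction. So we may condition on this history up to an arbitrarily large multiple $T$ of $n$ at which the state is outside $\mathcal B$.

*2) Small errors after time $T$.* For $t>T$, set $\bar\beta_t=(1-\eta_t)\bar\beta_{t-1}+\eta_tx^\top d_{t-1}\ge c_1$. The proof of Lemma 4 can be started at $T$, because the counts keep the same means and remain sums of independent Bernoulli variables. It bounds $|\beta_t-\bar\beta_t|$ by the initial discrepancy, plus a term of conditional $L^m$ norm at most $K_mt^{-v/2}$, with $K_m$ independent of $T$.

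Fix $\epsilon\in(0,c_1/2)$ and $m>2/v$. For large $T$, union bounds show that, with conditional probability at least $1/2$, the following hold for every $t>T$: $|\beta_t-\bar\beta_t|\le\epsilon$, and a full mask occurs in $[t-t^{u/2},t]$.

On this event, $\alpha_t$ and $\bar C_t$ are bounded below independently of $T$, so (A) holds. As in (16), $\sqrt{\Delta_t}\le\sqrt{\Delta_{t-1}}+Kw_t$, and $\Delta_t=0$ at full masks. Hence, for $t\ge T$ and $T$ large,

$$
\|d_t-d(s_t)\|\le Kt^{-u/2}\le\epsilon.
$$

By (23), the increments of $q$ and $z$ are also at most $\delta/10$ when $T$ is large.

*3) The state cannot enter $\mathcal B$.* Suppose that it first enters at a time $t>T$. Then $|q_{t-1}|\le1.1\delta$ and $|z_{t-1}|\le4.1\delta$. By (22), $\alpha_t=1+z_{t-1}-\frac43y_{t-1}+O(\delta^2+\epsilon)$. Equations (22) and (23) give

$$
z_t-z_{t-1}=\eta_t(2q_{t-1}+z_{t-1}+E_1),\qquad
q_t-q_{t-1}=\frac{w_t\alpha_t}{3\bar C_t}(q_{t-1}+E_2)-(z_t-z_{t-1}),
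$$

with $E_1,E_2=O(\delta^2+\epsilon)$. Choose $\delta$, then $\epsilon$, then $T$, so that $|E_1|,|E_2|\le\delta/2$ and $\alpha_t\ge1/2$.

If $|z_{t-1}|\ge4\delta$, the increment of $z$ has the sign of $z_{t-1}$. Otherwise $|q_{t-1}|\ge\delta$. The first term in the increment of $q$ then has the sign of $q_{t-1}$ and size at least $w_t\delta/(12\alpha_+^2)$. This exceeds $7\delta\eta_t\ge|z_t-z_{t-1}|$, so $|q|$ increases. In both cases the state remains outside $\mathcal B$, a contradiction.

If $d_t$ converged to $d^\star$, we would have $s_t\to1$ and $\bar\beta_t\to8/9$, and the state would enter $\mathcal B$. Hence $d_t\not\to d^\star$ on this event. ∎

## References

[1] A. Mensch, J. Mairal, B. Thirion, G. Varoquaux, "Stochastic subsampling for factorizing huge matrices," *IEEE Trans. Signal Process.*, 66(1), 2018. arXiv:1701.05363.

[2] J. Mairal, F. Bach, J. Ponce, G. Sapiro, "Online learning for matrix factorization and sparse coding," *J. Mach. Learn. Res.*, 11, 2010.

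[3] J. Mairal, "Stochastic majorization-minimization algorithms for large-scale optimization," *NIPS*, 2013.

[4] A. Mensch, J. Mairal, G. Varoquaux, B. Thirion, "Subsampled online matrix factorization with convergence guarantees," arXiv:1611.10041.

[5] H. Lyu, "Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates," arXiv:2201.01652.

[6] W. Powell, H. Lyu, "Stochastic optimization with arbitrary recurrent data sampling," *ICML*, 2024.

[7] D. Monderer, L. Shapley, "Fictitious play property for games with identical interests," *J. Econ. Theory*, 68, 1996.

[8] D. Leslie, E. Collins, "Convergent multiple-timescales reinforcement learning algorithms in normal form games," *Ann. Appl. Probab.*, 13, 2003.

[9] D. Leslie, E. Collins, "Generalised weakened fictitious play," *Games Econ. Behav.*, 56, 2006.

[10] M. Benaïm, J. Hofbauer, S. Sorin, "Stochastic approximations and differential inclusions," *SIAM J. Control Optim.*, 44, 2005.

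[11] V. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema," *Stochastic Process. Appl.*, 125, 2015.

[12] S. Dereich, S. Kassing, "Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes," arXiv:2102.09385.

[13] X. Li, A. Milzarek, J. Qiu, "Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality," *SIAM J. Optim.*, 33, 2023.

[14] P. Tseng, S. Yun, "Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization," *J. Optim. Theory Appl.*, 140, 2009.

[15] I. Necoara, A. Patrascu, "A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints," arXiv:1302.3074.

[16] A. Beck, L. Tetruashvili, "On the convergence of block coordinate descent type methods," *SIAM J. Optim.*, 23, 2013.

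[17] J. Bolte, A. Daniilidis, A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM J. Optim.*, 17, 2007.

[18] D. Burkholder, "Sharp inequalities for martingales and stochastic integrals," *Astérisque*, 157–158, 1988.
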